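\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lN}[1]{\lambda_{#1}^{(N)}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sign flips and the quenched pressure of Deep Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alberici, Barra, Contucci and Mingione bounded from below the quenched pressure of a $K$-layer Boltzmann machine, with Ising spins and independent Gaussian couplings, in terms of $K$ Sherrington-Kirkpatrick models. We give an elementary proof of their theorem, for every depth, temperature and choice of layer sizes. The proof uses no differentiation, no Gaussian integration by parts and no replicas, and it assumes no comparison theorem. These tools are replaced by Jensen's inequality and an algebraic identity involving two Boltzmann weights. We also recover their annealed region at zero external field, boundary included, from a second moment bound and the Gaussian Poincar\'e inequality.
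\end{abstract}

\noindent\textbf{Keywords:} multi-layer spin glasses, Boltzmann machines, Gaussian comparison, annealed region.

\section{Introduction and results}

The mathematical theory of the Sherrington-Kirkpatrick (SK) model relies heavily on the interpolation method of Guerra and Toninelli \cite{GT,Guerra}. One joins two Gaussian Hamiltonians by a path and differentiates the quenched pressure along it. An integration by parts then expresses the derivative as a Gibbs average over two replicas, whose sign can be read off.

In \cite{ABCM} Alberici, Barra, Contucci and Mingione applied this method to the deep Boltzmann machine (DBM), a chain of $K$ layers of spins in which only neighbouring layers interact. Their main theorem bounds its pressure from below by means of $K$ SK models, one for each layer. Together with the high temperature theorem of Aizenman, Lebowitz and Ruelle \cite{ALR}, the bound yields a region where the DBM is annealed. The same interpolation was used in \cite{ACM} to include external fields and layer-dependent temperatures. Bates and Sohn \cite{BS} proved a related bound for balanced multi-species models, by interpolation and Talagrand's positivity principle. Recently Chen, Issa and Mourrat \cite{CIM} identified, by much deeper methods, the limiting pressure of multi-species Ising models with zero field and positive species proportions. Their result shows that the bound of \cite{ABCM} is asymptotically exact for two layers of equal size.

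Here we prove the main theorem of \cite{ABCM}, in its original generality, by an algebraic argument. Add the same centred Gaussian variable to the energies of two configurations, and then reverse its sign in one of them. A one-line identity shows that this flip cannot lower the quenched pressure. By polarisation, finitely many flips turn the $K$ SK models into the DBM, up to an arbitrarily small error controlled by Jensen's inequality. Thus the pressure is never differentiated and no Gibbs measure is introduced.

Several ingredients come from earlier work. The inequality \eqref{amgm} between the two covariances is the one found in \cite{ABCM}, and, like its authors, we move along the segment joining them, though in discrete steps. The comparison \eqref{comparison}, which we prove on the way, is the logarithmic case of Kahane's convexity inequality \cite{Kahane}, a relative of Slepian's lemma \cite{Slepian}. Its usual proof is again by differentiation and integration by parts (see \cite[Lecture 5]{Biskup}), so quoting it would only hide that computation. The closest precedents we know for our argument are Huffer's derivation of Slepian's lemma from the central limit theorem \cite{Huffer} and the supermodular ordering of Gaussian vectors, obtained by changing one covariance entry at a time \cite{BlS,MS}. In particular the idea of working on two coordinates is not ours. Our version needs neither a central limit theorem nor conditional Gaussian laws, and it applies directly to singular covariances. Pairing a symmetric variable with its opposite is familiar from the contraction principle \cite{LT}, and reusing one small auxiliary term many times is the device behind the cancellation law of Lieb and Yngvason \cite{LY}.

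Section \ref{sec:def} fixes the notation. Section \ref{sec:lb} contains the main theorem of \cite{ABCM} and its new proof. Section \ref{sec:ann} treats their second theorem, on the annealed region at zero field, without appealing to \cite{ALR}. We do not revisit their explicit formulas for $K\le4$ or their replica symmetric analysis.

\section{Definitions}\label{sec:def}

Let $K\ge2$ and split $\{1,\dots,N\}$ into layers $L_1,\dots,L_K$ of sizes $\Lambda_N\equiv(N_1,\dots,N_K)$. We write $\lN p\equiv N_p/N$. In statements about $N\to\infty$ we assume $\lN p\to\lambda_p\in[0,1]$. An empty layer contributes zero to all the sums below.

\begin{definition}
The Hamiltonians of the DBM on $\{-1,1\}^N$ and of the SK model on $\{-1,1\}^m$ are
\begin{equation}
H_{\Lambda_N}(\sigma)\equiv-\sqrt{\frac2N}\,\sum_{p=1}^{K-1}\sum_{(i,j)\in L_p\times L_{p+1}}J^{(p)}_{ij}\sigma_i\sigma_j\,,\qquad
H^{SK}_m(\sigma)\equiv-\frac1{\sqrt m}\sum_{i,j=1}^mJ_{ij}\sigma_i\sigma_j\,,
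\end{equation}
with independent standard Gaussian couplings. At inverse temperature $\beta$ we set $Z_{\Lambda_N}(\beta)\equiv\sum_\sigma e^{-\beta H_{\Lambda_N}(\sigma)}$ and define the quenched pressures
\begin{equation}
p^{DBM}_{\Lambda_N}(\beta)\equiv\frac1N\,\E\log Z_{\Lambda_N}(\beta)\,,\qquad
p^{SK}_m(\beta)\equiv\frac1m\,\E\log\sum_\sigma e^{-\beta H^{SK}_m(\sigma)}\,.
\end{equation}
\end{definition}

The limit $p^{SK}(\beta)\equiv\lim_{m\to\infty}p^{SK}_m(\beta)$ exists for every $\beta\ge0$ \cite{GT}. This fact serves only to give a meaning to the infinite volume statement \eqref{main2}.

\begin{definition}
Let $C$ be a covariance matrix, that is a symmetric positive semidefinite matrix, indexed by a finite set $S$. If $X$ is a centred Gaussian vector with covariance $C$, we put
\begin{equation}\label{Phi}
\Phi(C)\equiv\E\log\sum_{\sigma\in S}e^{X_\sigma-C_{\sigma\sigma}/2}\,.
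\end{equation}
\end{definition}

The expectation is finite because the integrand grows at most linearly in $X$.

\begin{remark}
For any two covariance matrices $C$ and $B$, Jensen's inequality gives
\begin{equation}\label{jensen}
\Phi(C)-\tfrac12\max_\sigma B_{\sigma\sigma}\;\le\;\Phi(C+B)\;\le\;\Phi(C)\,.
\end{equation}
Indeed, add to $X$ an independent centred Gaussian vector $Y$ with covariance $B$, and average over $Y$ first. The left inequality holds because $x\mapsto\log\sum_\sigma e^{x_\sigma}$ is convex and $\E Y=0$. The right one holds because $\log$ is concave and $\E\,e^{Y_\sigma-B_{\sigma\sigma}/2}=1$.
\end{remark}

\section{A lower bound for the quenched pressure by sign flips}\label{sec:lb}

For $a=(a_1,\dots,a_{K-1})\in(0,\infty)^{K-1}$ let
\begin{equation}
\theta_1(a)\equiv a_1\,,\qquad\theta_p(a)\equiv\frac1{a_{p-1}}+a_p\quad(1<p<K)\,,\qquad\theta_K(a)\equiv\frac1{a_{K-1}}\,.
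\end{equation}
The SK model on the layer $L_p$ will have inverse temperature $\beta_p\equiv\beta\sqrt{\lN p\theta_p(a)}$.

\begin{theorem}[{\cite[Theorem 1]{ABCM}}]\label{maint}
For all layer sizes, every $\beta>0$ and every $a\in(0,\infty)^{K-1}$,
\begin{equation}\label{main}
p^{DBM}_{\Lambda_N}(\beta)\,\ge\,\sum_{p=1}^K\lN p\,p^{SK}_{N_p}(\beta_p)-\frac{\beta^2}2\sum_{p=1}^K\big(\lN p\big)^2\theta_p(a)+\beta^2\sum_{p=1}^{K-1}\lN p\lN{p+1}\,.
\end{equation}
If $\lN p\to\lambda_p\in[0,1]$ for every $p$, then
\begin{equation}\label{main2}
\begin{split}
\liminf_{N\to\infty}p^{DBM}_{\Lambda_N}(\beta)\,\ge\,&\sup_{a\in(0,\infty)^{K-1}}\bigg\{\sum_{p=1}^K\lambda_p\,p^{SK}\Big(\beta\sqrt{\lambda_p\theta_p(a)}\Big)-\frac{\beta^2}2\sum_{p=1}^K\lambda_p^2\,\theta_p(a)\bigg\}\\
&+\beta^2\sum_{p=1}^{K-1}\lambda_p\lambda_{p+1}\,.
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Take $S=\{-1,1\}^N$, let $(e_\sigma)$ be the standard basis of $\R^S$, and set $M^\pm_{\sigma\tau}\equiv(e_\sigma\pm e_\tau)(e_\sigma\pm e_\tau)^T$.

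\medskip\noindent\emph{Step 1: one flip.} For every covariance matrix $C$, all $\sigma,\tau\in S$ and $t\ge0$, we claim that
\begin{equation}\label{flip}
\Phi(C+tM^+_{\sigma\tau})\,\le\,\Phi(C+tM^-_{\sigma\tau})\,.
\end{equation}
For $\sigma=\tau$ this follows from \eqref{jensen}, since $M^-_{\sigma\sigma}=0$. For $\sigma\ne\tau$ the two matrices are the covariances of $X+g\,(e_\sigma\pm e_\tau)$, where $g$ is a centred Gaussian variable of variance $t$, independent of $X$. They have the same diagonal, so the corresponding sums in \eqref{Phi} take the form
\[
Z_\pm(g)=r+u\,e^{g}+v\,e^{\pm g}\,,
\]
where $r\ge0$ and $u,v>0$ depend on $X$, but neither on $g$ nor on the sign. Multiplying out,
\begin{equation}\label{identity}
Z_-(g)\,Z_-(-g)-Z_+(g)\,Z_+(-g)\,=\,uv\,(e^g-e^{-g})^2\,\ge\,0\,.
\end{equation}
Since $g$ is symmetric, $2\,\Phi(C+tM^\pm_{\sigma\tau})=\E\log\big[Z_\pm(g)Z_\pm(-g)\big]$, and \eqref{flip} follows.

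\medskip\noindent\emph{Step 2: many flips.} For covariance matrices $C$ and $C'$ we deduce that
\begin{equation}\label{comparison}
C_{\sigma\tau}\le C'_{\sigma\tau}\ \text{ for all }\sigma,\tau\qquad\Longrightarrow\qquad\Phi(C')\le\Phi(C)\,.
\end{equation}
Fix an integer $n\ge1$ and consider the covariance matrices
\[
C_k\equiv\Big(1-\frac kn\Big)C+\frac kn\,C'\quad(0\le k\le n)\,,\qquad
B^\pm\equiv\frac1{4n}\sum_{\sigma,\tau\in S}(C'_{\sigma\tau}-C_{\sigma\tau})\,M^\pm_{\sigma\tau}\,.
\]
As $M^+_{\sigma\tau}-M^-_{\sigma\tau}=2(e_\sigma e_\tau^T+e_\tau e_\sigma^T)$, we have $B^+-B^-=(C'-C)/n$. Applying \eqref{flip} to the terms of $B^+$ one after the other gives
\[
\Phi(C_{k+1}+B^-)\,=\,\Phi(C_k+B^+)\,\le\,\Phi(C_k+B^-)\qquad(0\le k<n)\,.
\]
Hence $\Phi(C'+B^-)\le\Phi(C+B^-)$. When $n\to\infty$ the matrix $B^-$ tends to zero, and \eqref{jensen} yields \eqref{comparison}.

\medskip\noindent\emph{Step 3: the two models.} Let $C$ be the covariance of $-\beta H_{\Lambda_N}(\sigma)$. Let $C'$ be that of $-\sum_p\beta_pH^{SK}_{N_p}(\sigma_{L_p})$, where $\sigma_{L_p}\equiv(\sigma_i)_{i\in L_p}$ and the $K$ Hamiltonians are independent. Writing $x_p\equiv\frac1N\sum_{i\in L_p}\sigma_i\tau_i$ and using $2x_px_{p+1}\le a_px_p^2+x_{p+1}^2/a_p$, we find
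\begin{equation}\label{amgm}
C_{\sigma\tau}\,=\,\beta^2N\sum_{p=1}^{K-1}2\,x_px_{p+1}\,\le\,\beta^2N\sum_{p=1}^K\theta_p(a)\,x_p^2\,=\,C'_{\sigma\tau}\,.
\end{equation}
Thus $\Phi(C)\ge\Phi(C')$. This is \eqref{main}, because $x_p=\lN p$ on the diagonal and therefore
\[
\frac{\Phi(C)}N=p^{DBM}_{\Lambda_N}(\beta)-\beta^2\sum_{p=1}^{K-1}\lN p\lN{p+1}\,,\qquad
\frac{\Phi(C')}N=\sum_{p=1}^K\lN p\Big(p^{SK}_{N_p}(\beta_p)-\frac{\beta_p^2}2\Big)\,.
\]

Finally, \eqref{jensen} applied to multiples of the SK covariance gives $|p^{SK}_m(b)-p^{SK}_m(c)|\le|b^2-c^2|/2$ for all $m\geq1$ and $b,c\ge0$. It follows that $\lN p\,p^{SK}_{N_p}(\beta_p)\to\lambda_p\,p^{SK}\big(\beta\sqrt{\lambda_p\theta_p(a)}\big)$: if $\lambda_p>0$ then $N_p\to\infty$, while if $\lambda_p=0$ the pressure stays bounded. Letting $N\to\infty$ in \eqref{main} and then optimising over $a$ proves \eqref{main2}.
\end{proof}

\begin{remark}
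Inequality \eqref{jensen} and Steps 1 and 2 are unaffected if a fixed number $h_\sigma$ is added to each exponent in \eqref{Phi}. So \eqref{main} remains valid with external fields, provided each spin feels the same field in the DBM and in the SK model of its layer.
\end{remark}

\section{The annealed region by a second moment bound}\label{sec:ann}

In this section there is no external field. The region considered in \cite{ABCM} is
\begin{equation}\label{AK}
A_K\equiv\Big\{(\beta,\lambda):\ \text{for some }a\in(0,\infty)^{K-1},\ \ \beta^2\lambda_p\,\theta_p(a)\le\tfrac12\ \text{ for }p=1,\dots,K\Big\}\,.
\end{equation}
There the next theorem is deduced from Theorem \ref{maint} and \cite{ALR}. We obtain it directly from \eqref{amgm}, following Talagrand's strategy for the SK model \cite{Tala}, which combines a second moment bound with concentration. A second moment argument for $K=2$ appears in \cite{BGG}, and finer results on the overlaps of multi-species models at high temperature are in \cite{DW}. We use the Gaussian Poincar\'e inequality \cite[Theorem 3.20]{BLM}: if $J$ is a standard Gaussian vector and $f$ is smooth and Lipschitz, then $\Var f(J)\le\E|\nabla f(J)|^2$.

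\begin{theorem}[{\cite[Theorem 2]{ABCM}}]\label{annt}
If $(\beta,\lambda)\in A_K$, then
\begin{equation}\label{ann}
\lim_{N\to\infty}p^{DBM}_{\Lambda_N}(\beta)\,=\,\lim_{N\to\infty}\frac1N\log\E Z_{\Lambda_N}(\beta)\,=\,\log2+\beta^2\sum_{p=1}^{K-1}\lambda_p\lambda_{p+1}\,.
\end{equation}
\end{theorem}

\begin{proof}
Choose $a$ as in \eqref{AK} and let $C,C'$ be as in \eqref{amgm}. The second equality follows from $\E Z_{\Lambda_N}=2^Ne^{C_{\sigma\sigma}/2}$. Put $W\equiv Z_{\Lambda_N}/\E Z_{\Lambda_N}$ and
\[
G_N(\beta)\equiv-\E\log W=N\log2-\Phi(C)\,.
\]
By Jensen's inequality $G_N(\beta)\ge0$, and we have to show that $G_N(\beta)=o(N)$.

Suppose first that the inequalities in \eqref{AK} are strict, so that $\lim_N2\beta_p^2<1$ for every $p$. Let $z$ be a standard Gaussian variable. From \eqref{amgm}, $e^{s^2/2}=\E e^{sz}$ and $\cosh s\le e^{s^2/2}$ we get, for large $N$,
\[
\E W^2=4^{-N}\sum_{\sigma,\tau}e^{C_{\sigma\tau}}\le4^{-N}\sum_{\sigma,\tau}e^{C'_{\sigma\tau}}
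=\prod_{p:\,N_p>0}\E\cosh^{N_p}\!\Big(z\beta_p\sqrt{2/N_p}\Big)\le\prod_{p=1}^K\frac1{\sqrt{1-2\beta_p^2}}\,,
\]
so $\E W^2$ stays bounded. Every coupling joins an odd layer to an even one, hence there are at most $N^2/4$ of them. The derivative of $\log W$ in each is at most $\beta\sqrt{2/N}$ in absolute value, and the Poincar\'e inequality gives $\Var\log W\le\beta^2N/2$. Since $\E W=1$, convexity gives $\E[W\log W]\ge0$. Therefore
\[
G_N(\beta)\,\le\,\Cov(W,\log W)\,\le\,\sqrt{\E W^2\;\Var\log W}\,=\,O(\sqrt N)\,.
\]

In general, the inequalities in \eqref{AK} are strict at every $b\in(0,\beta)$. As $\E H_{\Lambda_N}(\sigma)^2\le N/2$, the left inequality in \eqref{jensen} gives $G_N(\beta)\le G_N(b)+(\beta^2-b^2)N/4$. Divide by $N$, let $N\to\infty$ and then let $b\uparrow\beta$.
\end{proof}

\section{Conclusions}

The lower bound of \cite{ABCM} comes down to Jensen's inequality and the positivity of two squares. The first square, found by its authors, orders the covariances in \eqref{amgm}. The second, in \eqref{identity}, transfers this order to the pressures and takes the place of the differentiation, the integration by parts and the replica average. The gain lies in the tools required, since the original proof is also short once its formula for the derivative is granted. That formula carries additional information, namely an exact expression for the difference of the two sides of \eqref{main} in terms of overlaps. Our argument does not provide it, and neither theorem needs it.

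\end{document}
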